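# Monotonicity of CUSUM power as a characterization of Hilbert spaces, with application to change point analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local power of the CUSUM test is commonly judged by the size of its drift. We show that, for monotone trends in a Hilbert space, a pointwise larger drift never gives a smaller power. This property fails in every Banach space whose norm is not Hilbertian. As an application we find the exact worst-case loss of the block bootstrap test when a change moves away from the middle of the sample. We also prove that the middle is the most favourable location for the classical CUSUM test and for the integrated functional test, and that it need not be for the supremum norm.

## 1 Introduction and main results

### 1.1 Introduction

A change in the mean of a functional time series $Y_1,\dots,Y_n$ can be tested after projection on principal components, as in Berkes et al. (2009), or directly in the function space. The second approach uses
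$$T_n=\max_{1\le l<n}\frac1{\sqrt n}\Big\|\sum_{i=1}^lY_i-\frac ln\sum_{i=1}^nY_i\Big\|.$$
Sharipov, Tewes and Wendler (2016) studied this statistic in a Hilbert space and calibrated it by a sequential block bootstrap. Dette, Kokot and Aue (2020) work with the supremum norm, and Heinrichs and Rodríguez (2026) with more general Banach spaces.

If the mean jumps by $\Delta/\sqrt n$ at time $\lfloor n\tau\rfloor$, Sharipov, Tewes and Wendler show that
$$T_n\Rightarrow\max_{t\in[0,1]}\|B(t)+\phi_\tau(t)\Delta\|,\qquad \phi_\tau(t)=\min(t,\tau)-t\tau,$$
where $B$ is a Brownian bridge. They then discuss the power in terms of the height of the tent $\phi_\tau$. This suggests a question: *does a larger drift really give a larger power, and does the choice of a Hilbert norm matter for this?*

For a one-sided test on the real line the answer is obvious. For a norm it is not. Raising the drift pushes some paths out of the acceptance ball, but it also pulls back paths that had left on the opposite side.

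The available results on power concern limit laws, rates and consistency. Dehling, Rooch and Taqqu (2013) derive local limits for real data. Dehling, Vuk and Wendler (2023) treat weighted tests when both the location and the size of the change vary. Aston and Kirch (2014) compare detection rates in high dimension. Kirch, Ranošová and Wendler (2026) prove consistency of fully functional tests against abrupt and gradual changes. To our knowledge, the only general tool for ordering the limiting powers exactly is the inequality of Anderson (1955), and it applies only to proportional drifts.

We answer the question for monotone trends. The ordering holds in every Hilbert space (Theorem 1.1) and in no other Banach space (Theorem 1.2). The tents $\phi_\tau$ are not pointwise ordered, so the familiar statement that a central change is the easiest to detect needs a separate argument. We know of no earlier proof even for real data. Theorem 1.4 provides one, and Theorem 1.5 shows that this statement also depends on the norm.

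Several ideas are borrowed. The signs of a Gaussian free field, given its absolute values, form an Ising model, see Lupu and Werner (2016). We combine this fact with the first inequality of Griffiths (1967). The closest probabilistic result we know is that of Eisenbaum (2014), on stochastic monotonicity of squared Gaussian processes under constant shifts. Our reflection argument is in the spirit of Messager and Miracle-Solé (1977). Lemma A.3 is a form of the classical characterization of ellipses by midpoints of chords, see Amir (1986).

Sections 1.2 and 1.3 state the main results, and Section 2 applies them to the bootstrap test. The proofs are in the appendix.

### 1.2 Comparison of drifts

Let $\mathcal X$ be a real separable Banach space. Let $W$ be a centered Brownian motion in $\mathcal X$ that is not identically zero, and put $B(t)=W(t)-tW(1)$. A *drift* is a continuous function $h:[0,1]\to\mathcal X$ with $h(0)=h(1)=0$. For $\alpha\in(0,1)$ define
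$$T(h)=\max_{t\in[0,1]}\|B(t)+h(t)\|,\qquad \Pi(h)=P(T(h)>c_\alpha),$$
where $c_\alpha>0$ is the unique number with $\Pi(0)=\alpha$ (see Lemma A.1).

Let $\mathcal C$ be the set of continuous concave functions $g:[0,1]\to\mathbb R$ with $g(0)=g(1)=0$. A monotone trend in direction $\Delta$ produces a drift $g\Delta$ with $g\in\mathcal C$, see Section 2.1.

**Theorem 1.1.** *Let $\mathcal X=H$ be a Hilbert space, and let $(e_j)$ be an orthonormal basis of eigenvectors of the covariance operator $S$ of $W(1)$. Let $h,\tilde h$ be drifts such that, for every $j$,*

1. *each of the functions $\langle h,e_j\rangle$ and $\langle\tilde h,e_j\rangle$ is concave or convex;*
2. *$|\langle h(t),e_j\rangle|\le|\langle\tilde h(t),e_j\rangle|$ for all $t$.*

*Then there are two copies $B,\tilde B$ of the bridge on one probability space such that, almost surely,*
$$\|B(t)+h(t)\|\le\|\tilde B(t)+\tilde h(t)\|\qquad\text{for all }t\in[0,1].$$
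*In particular,*
$$\Pi(g\Delta)\le\Pi(\tilde g\Delta)\qquad\text{for all }\Delta\text{ and all }g,\tilde g\in\mathcal C\text{ with }g\le\tilde g.\tag{1}$$

Since the coupling is pathwise, it also orders weighted, trimmed and integrated CUSUM statistics. The next result is the converse, which already holds for the unweighted statistic at any single level.

**Theorem 1.2.** *Fix $\alpha\in(0,1)$. Property (1) holds for every Brownian bridge in $\mathcal X$ if and only if the norm of $\mathcal X$ is induced by an inner product. For any other norm, (1) fails for some one-dimensional noise and two piecewise linear functions $g,\tilde g$ with at most three kinks each.*

**Remark 1.3.** (i) In any normed space, $0\le g\le\tilde g$ and convexity give $T(g\Delta)\le\max\{T(0),T(\tilde g\Delta)\}$. Hence $\Pi(g\Delta)\le\Pi(\tilde g\Delta)+\alpha$, which limits the size of the failure in Theorem 1.2. This bound says nothing once the type II error at $\tilde g\Delta$ is below $\alpha$.

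(ii) Concavity cannot be dropped, even for $H=\mathbb R$. Take $\tilde g=4c_\alpha\phi_{1/2}$ and $g_N(t)=\tilde g(t)\sin^2(N\pi t)$. Then $T(g_N)\to\max\{T(0),T(\tilde g)\}$. Paths of $B$ close to $-\frac32\tilde g$ satisfy $T(\tilde g)<c_\alpha<T(0)$, so $\Pi(g_N)>\Pi(\tilde g)$ for large $N$.

### 1.3 The location of the change

By time reversal, $\tau$ and $1-\tau$ give the same power. We write $\le_{st}$ for the usual stochastic order, and
$$Q(h)=\int_0^1\|B(t)+h(t)\|^2\,dt$$
for the limit of the integrated CUSUM statistic.

**Theorem 1.4.** *Let $0<\tau<\tau'\le1/2$ and $\Delta\in H$.*

*(i) If $H=\mathbb R^d$ and $S$ is a multiple of the identity, then*
$$T(\phi_\tau\Delta)\le_{st}T\Big(\sqrt{\tfrac{\tau(1-\tau)}{\tau'(1-\tau')}}\;\phi_{\tau'}\Delta\Big)\le_{st}T(\phi_{\tau'}\Delta).$$
*The same holds for $T_\gamma(h)=\sup_{0<t<1}(t(1-t))^{-\gamma}\|B(t)+h(t)\|$ with $0\le\gamma<1/2$.*

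*(ii) For every Hilbert space $H$ and every $S$, the variable $Q(\phi_{\tau'}\Delta)$ is distributed as $Q(\phi_\tau\Delta)$ plus an independent nonnegative variable.*

Part (i) covers the classical two-sided CUSUM test. It also covers multivariate and projected statistics that are standardized by their long-run covariance matrix. The first two alternatives in (i) have the same Kullback–Leibler distance from the hypothesis, so the test favours the middle even at equal information.

**Theorem 1.5.** *Let $\mathcal X=C[0,1]$ with the supremum norm. For every $\alpha\in(0,1)$ and $\tau\in(0,1/2)$ there are a Brownian bridge in $\mathcal X$ and a $\Delta\in\mathcal X$ with*
$$\Pi(\phi_\tau\Delta)>\Pi(\phi_{1/2}\Delta).$$

We have not been able to decide whether $\Pi(\phi_\tau\Delta)$ is nondecreasing on $(0,1/2]$ for the maximum statistic in a Hilbert space with arbitrary $S$. Corollary 2.2 gives what we can prove in that case.

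## 2 Application to change point tests

### 2.1 Monotone trends in the mean of $H$-valued data

Divide the sample into $k=\lfloor n/p\rfloor$ nonoverlapping blocks of length $p$, where $p,k\to\infty$. Draw $k$ blocks with replacement, and let $T_n^*$ be the CUSUM statistic of the resulting series. The test rejects if $T_n$ exceeds the conditional $(1-\alpha)$-quantile of $T_n^*$.

Let $(X_i)$ be a stationary $H$-valued sequence with mean $\mu$. We assume:

**(A)** $n^{-1/2}\sum_{i\le nt}(X_i-\mu)\Rightarrow W(t)$ in $D_H[0,1]$, with $S\ne0$. Moreover, the conditional law of $T_n^*$, computed from $X_1,\dots,X_n$, converges almost surely to the law of $T(0)$.

These limits are Theorem 1.1 and Corollary 2.1 of Sharipov, Tewes and Wendler (2016), who prove them for near epoch dependent sequences under moment, mixing and block length conditions.

For a nondecreasing function $m:[0,1]\to\mathbb R$, consider the observations
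$$Y_{n,i}=X_i+n^{-1/2}m(i/n)\Delta .$$
The difference between the average levels after and before time $t$ is
$$D_m(t)=\frac1{1-t}\int_t^1m-\frac1t\int_0^tm .$$
The function $g_m(t)=t(1-t)D_m(t)=t\int_0^1m-\int_0^tm$ belongs to $\mathcal C$. For $m=1_{(\tau,1]}$ it equals $\phi_\tau$.

**Corollary 2.1.** *Assume (A), and let $m,\tilde m$ be nondecreasing.*

*(i) The rejection probability of the bootstrap test converges to $\Pi(g_m\Delta)$.*

*(ii) If $D_m\le D_{\tilde m}$, the limiting power against $\tilde m$ is at least that against $m$. This applies in particular if $\tilde m-m$ is nondecreasing.*

*(iii) Fix $\tau\in(0,1)$. Among all nondecreasing $m$ with a given value of $D_m(\tau)$, a single jump at $\tau$ has the smallest limiting power.*

By (ii), changes in a common direction never mask each other. By (iii), a power calculation for an abrupt change is conservative for every monotone transition with the same before–after difference.

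### 2.2 Changes away from the middle

**Corollary 2.2.** *In every Hilbert space, for $0<\tau\le\tau'<1$,*
$$\Pi\Big(\frac{\tau}{\tau'}\,\phi_{\tau'}\Delta\Big)\le\Pi(\phi_\tau\Delta)\le\Pi\Big(\frac{1-\tau}{1-\tau'}\,\phi_{\tau'}\Delta\Big).$$
*In particular, a jump $\Delta$ at $\tau\le1/2$ is at least as detectable as a central jump $2\tau\Delta$. The factor $2\tau$ is optimal at every level: for each $\theta>2\tau$ there are $H$, $S$ and $\Delta$ with $\Pi(\phi_\tau\Delta)<\Pi(\theta\phi_{1/2}\Delta)$.*

Comparing the heights of the tents would suggest the factor $4\tau(1-\tau)$. For $\tau=0.1$ this is $0.36$, whereas only $0.2$ can be guaranteed over all covariance operators.

## References

Amir, D. (1986). *Characterizations of Inner Product Spaces.* Birkhäuser.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

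Aston, J. A. D. and Kirch, C. (2014). Efficiency of change point tests in high dimensional settings. arXiv:1409.1771.

Berkes, I., Gabrys, R., Horváth, L. and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. *J. R. Stat. Soc. B* 71, 927–946.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Dehling, H., Rooch, A. and Taqqu, M. S. (2013). Power of change-point tests for long-range dependent data. arXiv:1303.4917.

Dehling, H., Vuk, K. and Wendler, M. (2023). Power of weighted test statistics for structural change in time series. arXiv:2302.08795.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *Ann. Statist.* 48, 1168–1192.

Eisenbaum, N. (2014). Characterization of positively correlated squared Gaussian processes. *Ann. Probab.* 42, 559–575.

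Griffiths, R. B. (1967). Correlations in Ising ferromagnets I, II. *J. Math. Phys.* 8, 478–489.

Heinrichs, F. and Rodríguez, L.-A. (2026). A functional central limit theorem for locally stationary time series in Banach spaces. arXiv:2609.25791.

Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Probab.* 5, 899–912.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 467–498.

Kirch, C., Ranošová, H. and Wendler, M. (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

Lupu, T. and Werner, W. (2016). A note on Ising random currents, Ising-FK, loop-soups and the Gaussian free field. *Electron. Commun. Probab.* 21, no. 13.

Messager, A. and Miracle-Solé, S. (1977). Correlation functions and boundary conditions in the Ising ferromagnet. *J. Stat. Phys.* 17, 245–262.

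Sharipov, O., Tewes, J. and Wendler, M. (2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. *Canad. J. Statist.* 44, 300–322. Numbering as in arXiv:1412.0446.

## A Preliminary results

Throughout, $b,b_1,b_2,\dots$ are standard real Brownian bridges. Their support consists of all continuous functions that vanish at $0$ and $1$.

**Lemma A.1.** *(i) Let $\Phi$ be a continuous convex function of a Gaussian element of a separable Banach space, and let $F$ be its distribution function. Then $F$ is continuous at every $x$ with $P(\Phi<x)>0$, and strictly increasing on $\{0<F<1\}$.*

*(ii) In a Hilbert space, $P(T(h)=x)=0$ for every drift $h$ and every $x>0$.*

*Proof.* (i) Gaussian measures are log-concave (Borell, 1974), so $\log F$ is concave. It is also nondecreasing and tends to $0$. Both claims follow.

(ii) Let $e$ be a unit eigenvector of $S$ with positive eigenvalue, and let $Z=\langle B(1/2),e\rangle$. Then $B'=B-4Z\phi_{1/2}e$ is independent of $Z$. Given $B'$, the statistic $T(h)$ is a convex function of $Z$.

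If this function took the value $x$ three times, it would equal $x$ on an interval. At an interior point of that interval choose a maximizing $t$. Since $x>0$, we have $t\in(0,1)$. The strictly convex function $Z\mapsto\|B'(t)+h(t)+4Z\phi_{1/2}(t)e\|^2$ would then have a local maximum, which is impossible. So at most two values of $Z$ give $T(h)=x$. ∎

**Lemma A.2.** *If $g,\tilde g\in\mathcal C$ and $g\le\tilde g$, there is a coupling of standard bridges $b,\tilde b$ with $|b+g|\le|\tilde b+\tilde g|$ on $[0,1]$.*

*Proof.* Fix a power $N$ of two. For $\theta\in[0,1]$ put $g_\theta=(1-\theta)g+\theta\tilde g$ and $Y_i=b(i/N)+g_\theta(i/N)$, $0<i<N$. With $y_0=y_N=0$, the density of $Y$ is proportional to
$$\exp\Big(-\frac N2\sum_{i=1}^N(y_i-y_{i-1})^2+\sum_{i=1}^{N-1}a_iy_i\Big),$$
where, by concavity,
$$a_i=N\big(2g_\theta(\tfrac iN)-g_\theta(\tfrac{i-1}N)-g_\theta(\tfrac{i+1}N)\big)\ge0 .$$

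Write $|Y|=(|Y_i|)_i$ and $\sigma_i=\operatorname{sgn}Y_i$. Given $|Y|=r$, the signs have probabilities proportional to
$$\exp\Big(N\sum_{i=2}^{N-1}r_{i-1}r_i\sigma_{i-1}\sigma_i+\sum_{i=1}^{N-1}a_ir_i\sigma_i\Big).$$
The power series of this expression in the $\sigma_i$ has nonnegative coefficients, and every monomial has a nonnegative sum over $\{-1,1\}^{N-1}$. This gives Griffiths' inequality $E[\sigma_i\mid|Y|]\ge0$.

Let $f$ be bounded and smooth, with bounded nonnegative partial derivatives. Then
$$\frac d{d\theta}Ef(|Y|)=\sum_i(\tilde g-g)(i/N)\,E\big[\sigma_i\,\partial_if(|Y|)\big]\ge0.$$
Such functions determine the stochastic order on $\mathbb R^{N-1}$. Stochastically ordered laws admit an ordered coupling (Kamae, Krengel and O'Brien, 1977, Theorem 1). Extend both vectors of absolute values to whole paths, using the conditional laws. This gives a coupling of $b,\tilde b$ for which the inequality holds on the grid.

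These couplings have fixed marginals, so they form a tight sequence. The grids are nested, and the inequality on a fixed grid defines a closed set. Any weak limit point therefore satisfies the inequality at all dyadic times, and by continuity everywhere. ∎

**Lemma A.3.** *Let $c>0$, and consider a norm on a plane that is not induced by an inner product. There are a basis $v,w$ with $\|v\|=1$, a number $\bar y>1$ and a concave function $u$ on $(-\bar y,\bar y)$ such that, for $|y|<\bar y$,*
$$\|xv+yw\|\le c\iff-u(-y)\le x\le u(y).$$
*These intervals are nondegenerate, and their interiors correspond to $\|xv+yw\|<c$. Moreover,*
$$u(0)=c,\qquad u'(0)=0,\qquad u(-1)<u(1)\le c .$$

*Proof.* The unit circle has a unique supporting line at all but countably many points $v$. For such a $v$, let $w$ be the direction of this line, and let $R_v$ be the linear map with $v\mapsto-v$ and $w\mapsto w$.

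Suppose that every $R_v$ is an isometry. Then the group of linear isometries is infinite. It is compact, so by averaging it preserves an inner product. An infinite closed subgroup of $O(2)$ contains all rotations, so the norm would be Euclidean.

Hence some $R_v$ is not an isometry. Let $(-\bar y,\bar y)$ be the set of $y$ for which $\mathbb Rv+yw$ meets the open ball of radius $c$, and put $u(y)=\max\{x:\|xv+yw\|\le c\}$. Convexity and central symmetry give the description of the sections. Uniqueness of the supporting line gives $u'(0)=0$, and hence $u\le c$.

If $u$ were even, $R_v$ would preserve the open ball. So $u$ is not even. Multiplying $w$ by a suitable nonzero constant gives $\bar y>1$ and $u(-1)<u(1)$. ∎

We also use two standard results.

*Schilder's theorem* (Dembo and Zeitouni, 1998, Theorem 5.2.3). Let $W_0$ be a standard Brownian motion, and let $\mathcal J(z)=\frac12\int_0^1z'(r)^2dr$, with $\mathcal J(z)=\infty$ if $z$ is not absolutely continuous. For open sets $O$ and closed sets $F$ of continuous paths starting at $0$,
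$$\liminf_{\eta\to0}\eta\log P(\sqrt\eta W_0\in O)\ge-\inf_O\mathcal J,\qquad \limsup_{\eta\to0}\eta\log P(\sqrt\eta W_0\in F)\le-\inf_F\mathcal J .$$

*The FKG inequality* (Karlin and Rinott, 1980). A density $f$ on $\mathbb R^N$ is called MTP$_2$ if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$. Under such a density, a bounded nondecreasing function and a bounded nonincreasing function have nonpositive covariance.

## B Proofs of the main results

**Proof of Theorem 1.1.** Let $\lambda_j$ be the eigenvalue of $e_j$. The coordinates of $B$ are $\sqrt{\lambda_j}\,b_j$ with independent $b_j$. Write $h_j,\tilde h_j$ for the coordinates of the drifts. Each of them belongs to $\mathcal C$ or to $-\mathcal C$.

For $\lambda_j>0$ apply Lemma A.2 to $|h_j|/\sqrt{\lambda_j}$ and $|\tilde h_j|/\sqrt{\lambda_j}$. After changing the sign of either bridge if necessary, we obtain
$$|\sqrt{\lambda_j}\,b_j+h_j|\le|\sqrt{\lambda_j}\,\tilde b_j+\tilde h_j| .$$
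For $\lambda_j=0$ this holds by assumption. Take the pairs $(b_j,\tilde b_j)$ independent over $j$. They define two copies $B,\tilde B$ of the bridge, and Parseval's identity gives the claim.

The drifts $g\Delta$ and $\tilde g\Delta$ in (1) satisfy both conditions of the theorem. ∎

**Proof of Theorem 1.2.** Sufficiency follows from Theorem 1.1. Suppose that the norm is not Hilbertian. By the Jordan–von Neumann theorem, the parallelogram law fails on some plane in $\mathcal X$.

Let $c$ be the $(1-\alpha)$-quantile of $\max|b|$, and take $v,w,u$ from Lemma A.3. Put
$$B=bv,\qquad\Delta=w-\kappa v,\qquad U(y)=u(y)+\kappa y,$$
with $\kappa>0$. Then $c_\alpha=c$, and for $0\le y\le1$
$$\|xv+y\Delta\|\le c\iff-U(-y)\le x\le U(y).\tag{2}$$
For small $y$, raising the drift moves both ends of this interval upwards. We will arrange that more paths are gained at the upper end than are lost at the lower end.

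*Step 1: constants.* Let $I=[-U(-1),U(1)]$. As $\kappa\to0$, the quantity
$$L=4c\kappa+\tfrac12\operatorname{dist}(c,I)^2-\tfrac12(c-U(-1))^2$$
tends to $\frac12(c-u(1))^2-\frac12(c-u(-1))^2<0$. Fix $\kappa>0$ with $L<0$.

For $0<s<1/2$ put $c_\pm=U(\pm2s)$ and
$$J_+=\frac{c_+^2}{2s}+\frac{\operatorname{dist}(c_+,I)^2}{2(1-s)},\qquad J_-=\frac{c_-^2}{2s}+\frac{\max\{c_--U(-1),0\}^2}{2}.$$
Since $U(0)=c$ and $U'(0)=\kappa$, we have $J_+-J_-\to L$ as $s\to0$. Since $U$ is concave with $U'(0)>0$, it is strictly increasing near $0$. Fix $s$ so small that $J_+<J_-$ and that $U$ is positive and strictly increasing on $[-2s,2s]$.

*Step 2: the drifts.* Let $G$ be the polygon through $(0,0)$, $(s,2s)$ and $(1,1)$. Let $\tilde G$ be the polygon through the same points and through $(s/2,3s/2)$. Both are concave and increasing. We have $G<\tilde G$ on $(0,s)$, and the two agree elsewhere.

For $0<\eta<1/2$ define
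$$g(t)=\begin{cases}G(t/\eta),&t\le\eta,\\ (1-t)/(1-\eta),&t\ge\eta,\end{cases}$$
and define $\tilde g$ from $\tilde G$ in the same way. Then $g,\tilde g\in\mathcal C$ and $g\le\tilde g$.

Let $A=\{T(g\Delta)\le c\}$ and $\tilde A=\{T(\tilde g\Delta)\le c\}$. We have to show that $P(\tilde A\setminus A)>P(A\setminus\tilde A)$ for small $\eta$.

Put $z(r)=b(\eta r)$, $0\le r\le1$. With respect to the law of $\sqrt\eta W_0$, the law of $z$ has the density
$$(1-\eta)^{-1/2}\exp\big(-z(1)^2/(2-2\eta)\big).$$
Uniformly in $\eta$, this density is bounded above, and it is bounded away from zero on bounded sets. So Schilder's bounds apply to $z$ for closed sets and for bounded open sets.

*Step 3: paths that are lost.* On $A\setminus\tilde A$, the constraint (2) for $\tilde g$ is violated at some time $\eta r$ with $r<s$. The upper constraint holds there, because $z(r)\le U(G(r))\le U(\tilde G(r))$. Hence
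$$z(r)<-U(-\tilde G(r))\le-c_- .$$
On $A$ we also have $z(1)\ge-U(-1)$.

By the Cauchy–Schwarz inequality, $\mathcal J\ge J_-$ on the closed set $\{\min_{r\le s}z(r)\le-c_-,\ z(1)\ge-U(-1)\}$. Therefore
$$\limsup_{\eta\to0}\eta\log P(A\setminus\tilde A)\le-J_- .\tag{3}$$

*Step 4: paths that are gained.* Choose $r_0\in(0,s)$, a number $x_0$ with $U(G(r_0))<x_0<U(\tilde G(r_0))$, and an interior point $x_1$ of $I$. Let $z_0$ be the polygon through $(0,0)$, $(r_0,x_0)$, $(s,x_0)$ and $(1,x_1)$. We claim that
$$\max_r\|z_0(r)v+\tilde G(r)\Delta\|<c<\|z_0(r_0)v+G(r_0)\Delta\|.\tag{4}$$

The right inequality follows from (2). For the left one, consider first $[0,s]$. There the lower end in (2) is negative, while $z_0\ge0$. The upper end $U\circ\tilde G$ is concave and increasing on $[0,s]$. It exceeds $z_0$ at $0$ and at $r_0$, and hence on all of $[0,s]$. On $[s,1]$, the point $z_0(r)v+\tilde G(r)\Delta$ moves along a segment between two points of the open ball. This proves (4).

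Choose $\varepsilon>0$ and a bounded open neighbourhood $O$ of $z_0$ on which the left side of (4) is at most $c-\varepsilon$ and the right side exceeds $c$. For $t\ge\eta$,
$$b(t)v+\tilde g(t)\Delta=\frac{1-t}{1-\eta}\big(z(1)v+\Delta\big)+b'(t)v,$$
where $b'$ is a bridge on $[\eta,1]$ that is independent of $z$. By Brownian scaling,
$$P(\tilde A\setminus A)\ge P(z\in O)\,P(\max|b|\le\varepsilon).$$
Thus
$$\liminf_{\eta\to0}\eta\log P(\tilde A\setminus A)\ge-\mathcal J(z_0)=-\frac{x_0^2}{2r_0}-\frac{(x_1-x_0)^2}{2(1-s)}.$$

Let $r_0\to s$, which forces $x_0\to c_+$, and let $x_1$ tend to the point of $I$ nearest to $c_+$. The right side tends to $-J_+>-J_-$. Together with (3), this gives $\Pi(\tilde g\Delta)<\Pi(g\Delta)$ for small $\eta$. ∎

**Proof of Theorem 1.4.** (i) The second inequality follows from Theorem 1.1. For the first one we may assume that $S$ is the identity. Put
$$t_s=\frac1{1+e^{-2s}},\qquad V(s)=\frac{B(t_s)}{\sqrt{t_s(1-t_s)}}=2\cosh(s)B(t_s),\qquad R(s)=\|V(s)\|^2 .$$
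Then $V$ is a stationary Ornstein–Uhlenbeck process with correlation $e^{-|s-s'|}$. By rotation invariance, $R$ is a stationary reversible Markov process. For $c>0$,
$$\{T_\gamma(0)\le c\}=\{R\le a\text{ on }\mathbb R\},\qquad a(s)=c^2(2\cosh s)^{2-4\gamma}.$$

Let $\delta=\sqrt{\tau(1-\tau)}\,\Delta$ and $h_s=\phi_{t_s}\delta/\sqrt{t_s(1-t_s)}$. Since $\phi_t$ is the covariance function of $b$ with $b(t)$, the Cameron–Martin density of $B+h_s$ is $\exp(\langle\delta,V(s)\rangle-\|\delta\|^2/2)$. Averaging over rotations gives
$$P(T_\gamma(h_s)\le c)=E[\ell(R(s));\,R\le a],\qquad \ell(x)=e^{-\|\delta\|^2/2}E\cosh(\sqrt x\langle\delta,\Theta\rangle),$$
where $\Theta$ is uniform on the unit sphere. The function $\ell$ is nondecreasing. It remains to prove, for $s_1<s_2\le0$, that
$$E[\ell(R(s_2));\,R\le a]\le E[\ell(R(s_1));\,R\le a].\tag{5}$$

Let $\bar s=(s_1+s_2)/2<0$. By continuity of paths and dominated convergence, it suffices to impose the constraint $R\le a$ at $\bar s$ and at finitely many points $\bar s\pm r_i$. Here $0<r_1<\dots<r_N$, and $r_{i_0}=(s_2-s_1)/2$ for some $i_0$.

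Given $R(\bar s)$, the vectors $(R(\bar s+r_i))_i$ and $(R(\bar s-r_i))_i$ are independent copies of one random vector $\xi$. The transition laws of $R$ are scaled noncentral $\chi^2$ laws, whose densities have the form
$$f_1(x)f_2(y)\sum_{n\ge0}\beta_n(xy)^n,\qquad\beta_n>0 .$$
The logarithm of the series is convex in $\log x+\log y$. So each transition density is MTP$_2$ in $(x,y)$, and their product, the density of $\xi$, is MTP$_2$.

Let $D_\pm=\{\xi_i\le a(\bar s\pm r_i)\text{ for all }i\}$. Since $|\bar s+r_i|\le|\bar s-r_i|$, we have $D_+\subset D_-$. The density of $\xi$ given $D_-$ is again MTP$_2$. Applying the FKG inequality to $\ell(\xi_{i_0})$ and $1_{D_+}$ under this density gives
$$E[\ell(\xi_{i_0});D_+]\,P(D_-)\le E[\ell(\xi_{i_0});D_-]\,P(D_+).$$
Integration over $\{R(\bar s)\le a(\bar s)\}$ yields (5).

(ii) Expand $B+\phi_\tau\Delta$ in the orthonormal basis $\sqrt2\sin(l\pi t)e_j$ of $L^2([0,1];H)$. The coefficients are independent and normal, with means and variances
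$$\mu_{jl}=\frac{\sqrt2\,\Delta_j\sin(l\pi\tau)}{(l\pi)^2},\qquad v_{jl}=\frac{\lambda_j}{(l\pi)^2},\qquad\text{where }\Delta_j=\langle\Delta,e_j\rangle .$$
For a standard normal $Z$ and $v,\theta>0$,
$$-\log\frac{Ee^{-\theta(\sqrt vZ+\mu)^2}}{Ee^{-\theta vZ^2}}=\frac{\theta\mu^2}{1+2\theta v}=\frac{\mu^2}{4v^2}\int_0^\infty(1-e^{-\theta x})e^{-x/(2v)}dx .$$

Let $\Delta^0$ be the projection of $\Delta$ on the kernel of $S$. Summing over $j$ and $l$, we obtain
$$-\log\frac{Ee^{-\theta Q(\phi_\tau\Delta)}}{Ee^{-\theta Q(0)}}=\frac\theta3\tau^2(1-\tau)^2\|\Delta^0\|^2+\int_0^\infty(1-e^{-\theta x})\nu_\tau(x)\,dx<\infty,\tag{6}$$
where
$$\nu_\tau(x)=\sum_{j:\lambda_j>0}\frac{\Delta_j^2}{2\lambda_j^2}\sum_{l\ge1}\sin^2(l\pi\tau)\,e^{-l^2\pi^2x/(2\lambda_j)}.$$

For $0<q<1$ we have $4\sum_lq^{l^2}\sin^2(l\pi\tau)=\vartheta(0)-\vartheta(\tau)$, where by Jacobi's triple product
$$\vartheta(\tau)=1+2\sum_{l\ge1}q^{l^2}\cos(2l\pi\tau)=\prod_{l\ge1}(1-q^{2l})\big(1+2q^{2l-1}\cos(2\pi\tau)+q^{4l-2}\big).$$
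All factors are positive and nonincreasing on $[0,1/2]$. Hence $\nu_{\tau'}\ge\nu_\tau$.

The first term in (6) is also nondecreasing on $[0,1/2]$. The difference between (6) at $\tau'$ and at $\tau$ is therefore the Laplace exponent of a nonnegative infinitely divisible random variable. ∎

**Proof of Theorem 1.5.** By the Banach–Mazur theorem it suffices to give a finite-dimensional example.

Let $\rho(t)=\sqrt{t(1-t)}$. The function $\chi(r)=(1-\sqrt{1-4r^2})/4$ is convex and increasing on $[0,1/2]$, and $\chi\circ\rho=\phi_{1/2}$. Let $\psi$ interpolate $\chi$ linearly at $0$, $\rho(\tau)$ and $1/2$, and continue its last piece to $[0,\infty)$. Then $\psi$ is convex and increasing, and
$$\phi_{1/2}\le\psi\circ\rho\le\tfrac14,\qquad\psi(\rho(\tau))=\tfrac\tau2<\phi_\tau(\tau).\tag{7}$$

On $\mathbb R\times\mathbb R\times\mathbb R^d$ take the norm with unit ball
$$\big\{(x,y,z):|x|+\max\{|y|,\psi(|z|)\}\le1\big\},$$
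where $|z|$ is the Euclidean length. This norm has the form $\mathcal N(x,y,|z|)$ for a norm $\mathcal N$ on $\mathbb R^3$ that does not depend on $d$. With independent bridges and $\sigma>0$, put
$$B=(\sigma b,\,0,\,d^{-1/2}b_1,\dots,d^{-1/2}b_d),\qquad\Delta=(0,1,0,\dots,0).$$

By the strong law of large numbers in $C[0,1]$, almost surely $d^{-1}\sum_{j\le d}b_j^2\to\rho^2$ uniformly. Hence, as $d\to\infty$,
$$T(g\Delta)\to T_\infty(g)=\max_t\mathcal N(\sigma b(t),g(t),\rho(t)).$$
For $g\in\{0,\phi_{1/2},\phi_\tau\}$ we have
$$\{T_\infty(g)\le1\}=\big\{\sigma|b|\le1-\max(g,\psi\circ\rho)\text{ on }[0,1]\big\}.$$

By (7), this event is the same for $g=0$ and $g=\phi_{1/2}$. Applying Lemma A.1(i) to $\max_t|b(t)|/(1-\psi(\rho(t)))$, we can choose $\sigma$ so that the event has probability $1-\alpha$. For $g=\phi_\tau$ the boundary is nowhere higher, and it is strictly lower near $\tau$. Since $b$ has full support, $P(T_\infty(\phi_\tau)>1)>\alpha$.

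All three variables $T_\infty(g)$ are smaller than $1$ when $b$ is close to $0$. By Lemma A.1(i), their distribution functions are continuous at $1$, and $c_\alpha\to1$ as $d\to\infty$. Therefore
$$\Pi(\phi_{1/2}\Delta)\to\alpha,\qquad\Pi(\phi_\tau\Delta)\to P(T_\infty(\phi_\tau)>1)>\alpha .$$
Any sufficiently large $d$ gives the example. ∎

**Proof of Corollary 2.1.** The CUSUM process of the trend converges uniformly to $-g_m\Delta$. By (A) and the symmetry of $B$, we get $T_n\Rightarrow T(g_m\Delta)$.

Use the same block draws for $(Y_{n,i})$ and $(X_i)$. Let $m_i^*$ be the resampled values of $m(i/n)$, and let $\bar m=(kp)^{-1}\sum_{i\le kp}m(i/n)$. The two bootstrap statistics differ by at most
$$\frac{2\|\Delta\|}{\sqrt{nkp}}\max_{l\le kp}\Big|\sum_{i\le l}(m_i^*-\bar m)\Big|.$$
The sums over complete blocks are independent, centered and bounded by $2p\sup|m|$. An incomplete block obeys the same bound. By Doob's inequality, the displayed quantity has expectation $O(k^{-1/2})$.

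So the bootstrap quantile converges almost surely to $c_\alpha$, and Lemma A.1(ii) gives (i).

Part (ii) is (1), since $D_m$ is linear in $m$ and nonnegative for nondecreasing $m$. Part (iii) follows from (1) because concavity gives $g_m\ge D_m(\tau)\phi_\tau$. ∎

**Proof of Corollary 2.2.** On $(0,1)$ the ratio $\phi_\tau/\phi_{\tau'}$ is nonincreasing, from $(1-\tau)/(1-\tau')$ to $\tau/\tau'$. Both inequalities therefore follow from (1).

For optimality take $H=\mathbb R^{1+d}$, $S=\operatorname{diag}(1,K/d,\dots,K/d)$ and $\Delta=e_1$. By the strong law in $C[0,1]$, almost surely as $d\to\infty$,
$$T(g\Delta)^2-\frac K4\to\max_t\big\{(b(t)+g(t))^2-K(t-\tfrac12)^2\big\}.$$
As $K\to\infty$, the right side tends to $(b(1/2)+g(1/2))^2$.

Choose $d=d(K)$ so large that the combined convergence holds in probability for $g=0$, $g=\phi_\tau$ and $g=\theta\phi_{1/2}$. For these functions,
$$\Pi(g\Delta)\to P\big(|Z+2g(1/2)|>z_{1-\alpha/2}\big),$$
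where $Z$ is standard normal and $z_{1-\alpha/2}$ is its quantile.

This limit is strictly increasing in $g(1/2)\ge0$. Since $\phi_\tau(1/2)=\tau/2<\theta/4=\theta\phi_{1/2}(1/2)$, the claim follows for large $K$. ∎
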